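\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=(\roman*)}

\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Rea}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
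\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{On the transient phase of\\ graph-based splitting methods for subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-based splitting algorithms for the intersection of linear subspaces are built from a graph and a spanning subgraph. When the two coincide, the iterated map is normal, so the worst-case error after $k$ steps is the $k$-th power of the asymptotic rate. In this paper, we determine how much of this property survives when they differ, as they do in the algorithms of Ryu and of Malitsky and Tam. Fix any such pair and a relaxation parameter in $(0,2)$. In dimension $p\geq6$, and for every $\rho<1$ above a threshold independent of $p$, we prove that the largest error after $k$ steps among all problems with rate at most $\rho$ is $\exp(-\Theta(k/\tau))$, where $\tau=(1-\rho)^{-1}+\ln^2(1+p/k)$. In particular, for a fixed such $\rho$, halving the error can take order $\ln^2p$ iterations, and never more. Our examples also have Jordan blocks of size at least $\lfloor p/6\rfloor$, and their Friedrichs angle tends to zero while their rate stays bounded away from $1$. They come from a realization theorem that is valid for every pair of distinct graphs.
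\end{abstract}

\section{Introduction}

Let $\E$ be a Euclidean space of dimension $p$, and let $U_1,\ldots,U_n\subseteq\E$ be linear subspaces. We consider the feasibility problem
\begin{equation}\label{problem}
\text{Find }x\in U_1\cap\cdots\cap U_n,
\end{equation}
in which each subspace is accessed through its projection $P_{U_i}$.

For $n=2$, the Douglas--Rachford algorithm \cite{LM} iterates the relaxation $T_\theta:=\theta T+(1-\theta)\Id$, with $\theta\in(0,2)$, of the map $T=\frac12\big(\Id+(2P_{U_2}-\Id)(2P_{U_1}-\Id)\big)$. The powers $T_\theta^k$ converge linearly to $P_{\Fix T}$. Their optimal rate is the \emph{subdominant radius} $\rho_1(T_\theta)$, that is, the largest modulus of an eigenvalue other than $1$ (or zero, if there is none). This number is an explicit function of $\theta$ and of the Friedrichs angle between the subspaces \cite{cosineDR,relaxDR}. Moreover, since $T$ is normal, it describes the error from the very first iteration:
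\begin{equation}\label{exact}
\norm{T_\theta^k-P_{\Fix T}}=\rho_1(T_\theta)^k\quad\text{for all }k\geq1.
\end{equation}

Extensions to more than two operators were found by Ryu \cite{ryu}, Campoy \cite{campoy} and Malitsky and Tam \cite{MT}. Bredies, Chenchene and Naldi \cite{BCN} then placed them in a single family, indexed by a graph $G$ and a spanning subgraph $G'$. The limit points of these methods for \eqref{problem} were computed in \cite{graphlinear}, and their speed was compared numerically in \cite{graphnumerical}, where it was asked whether the rate can be expressed through the Friedrichs angle in the product space.

Recently, Arag\'on-Artacho and L\'opez-Pastor \cite{AL} proved that the operator of the algorithm is \emph{iso-averaged} for all subspaces if and only if $G=G'$. Iso-averaged maps are normal, so \eqref{exact} holds for these methods, and it is also shown in \cite{AL} that their best relaxation parameter is $\theta=1$. However, the algorithms of Ryu and of Malitsky and Tam have $G\neq G'$, and \cite[Example~3.6]{AL} exhibits a pair of distinct graphs for which normality fails. For those two algorithms, the spectral radius and the operator norm were computed numerically in \cite{BSW} as lower and upper bounds on the speed of convergence.

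This raises the question of how far \eqref{exact} can be extended beyond the case $G=G'$. General bounds on the powers of a matrix in terms of its spectrum, such as those in \cite{SRW}, cannot settle it: a firmly nonexpansive map on $\R^m$ with spectral radius $1/2$ may need order $m$ iterations to halve the error (Example~\ref{ex:shift}). We show that graph-based operators behave much better than this, but that the dimension enters as soon as one edge of $G$ is missing from $G'$. The relevant time scale is
\begin{equation}\label{tau}
\tau(k,p,\rho):=\frac1{1-\rho}+\ln^2\Big(1+\frac pk\Big).
\end{equation}
Our contributions are the following, where $\theta\in(0,2)$ is fixed and all constants depend only on $G$, $G'$ and $\theta$.
\begin{itemize}
\item For every pair $(G,G')$ and all subspaces with rate $\rho$, the error after $k$ iterations is at most $\exp(-ck/\tau(k,p,\rho))$ (Theorem~\ref{thm:upper}).
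\item For every pair with $G\neq G'$, this bound is sharp up to the value of $c$, for all $k\geq1$, all $p\geq6$ and all $\rho\in[\rho_0,1)$, where $\rho_0<1$ is a constant (Corollary~\ref{cor:main}). The logarithmic term cannot be removed by any sequence of relaxation parameters in $[0,2]$ (Theorem~\ref{thm:lower}).
\item For every pair with $G\neq G'$, there are subspaces with Friedrichs angle $O(1/\ln p)$ and rate at most $\rho_0$, and this order of the angle is the smallest possible. Hence, for these methods, the angle does not determine $1-\rho$ even up to constant factors, uniformly in the dimension (Remark~\ref{rem:angle}).
\item If $p\geq12$, the operator is diagonalizable for all subspaces if and only if $G=G'$, which strengthens the characterization in \cite{AL} for those dimensions (Corollary~\ref{cor:diag}).
\end{itemize}

The logarithm has a classical origin. Kahan \cite{kahan} proved that the skew-Hermitian part of a matrix of order $m$ with real spectrum exceeds its Hermitian part by a factor of at most about $\log_2m$, and that this order is attained. Both facts reflect the norm of triangular truncation \cite{KP}, which also enters the worst-case analysis of successive over-relaxation \cite{oswald}. We use a blockwise version of this estimate for the upper bound. For the lower bound, we start from a triangular Toeplitz matrix of the same type as Kahan's example, and from its approximate eigenvectors, as in \cite{RT}. The main difficulty is to reproduce such a matrix with orthogonal projections, for an arbitrary pair $G\neq G'$, without creating any other slow eigenvalue. This is achieved by an exact factorization (Theorem~\ref{thm:real}), modelled on that of self-adjoint matrix polynomials \cite{GLR} and carried out with the hereditary calculus of \cite{agler}.

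The paper is structured as follows. In Section~\ref{sec:kappa}, we weaken the notion of iso-averagedness and bound the powers of the resulting maps. Section~\ref{sec:graph} applies this bound to graph-based algorithms and relates it to the Friedrichs angle. In Section~\ref{sec:lower}, we prove the realization theorem and the lower bounds, and we close with explicit subspaces for Ryu's algorithm.

\section{Powers of \texorpdfstring{$\kappa$}{kappa}-iso-averaged maps}\label{sec:kappa}

Throughout the paper, real linear maps are extended to the complexification whenever needed, which does not change their norms. We write $\sigma(Y)$ for the set of complex eigenvalues of $Y$ and $r(Y)$ for its spectral radius. We set $\Rea Y:=(Y+Y^*)/2$ and denote the semidefinite order by $\preceq$.

\begin{definition}\label{def:kappa}
Let $\kappa\geq1$. A linear map $T$ on a Euclidean space is \emph{$\kappa$-iso-averaged} if $C:=\Id-T$ satisfies
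\[
\norm{Cv}^2\leq\langle Cv,v\rangle\leq\kappa\norm{Cv}^2\quad\text{for all }v.
\]
\end{definition}

The first inequality is firm nonexpansiveness. For $\kappa=1$, the definition is equivalent to $2T^*T=T+T^*$, so we recover the iso-averaged maps of \cite[Definition~2.4]{AL}.

Let $T\neq\Id$ be $\kappa$-iso-averaged, and put $P:=P_{\Fix T}$. Since $C+C^*$ is positive semidefinite, $Cv=0$ implies $C^*v=0$. Thus $PC=CP=0$, and the restriction of $C$ to $(\Fix T)^\perp$ has an inverse $Y$. Substituting $v=Yw$ in Definition~\ref{def:kappa} gives
\begin{equation}\label{strip}
\Id\preceq\Rea Y\preceq\kappa\Id.
\end{equation}
The number $s(T):=\norm Y\geq1$ is the best constant in the error bound $\dist(v,\Fix T)\leq s(T)\norm{Cv}$. We call the eigenvalues of $Y$ the \emph{characteristic values} of $C$; they are the reciprocals of its nonzero eigenvalues. For $\theta\in(0,2)$, we have
\[
\norm{T_\theta^k-P}=\norm{(\Id-\theta Y^{-1})^k}\quad\text{and}\quad\rho_1(T_\theta)=\max_{z\in\sigma(Y)}|1-\theta/z|.
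\]
By \eqref{strip}, every characteristic value satisfies $1\leq\Rea z\leq\kappa$. For any such $z$ and any $\theta\in[0,2]$,
\begin{equation}\label{modulus}
\frac{\theta(2-\theta)}{|z|^2}\leq1-\Big|1-\frac\theta z\Big|^2=\frac{\theta(2\Rea z-\theta)}{|z|^2}\leq\frac{\kappa^2}{|z|^2}.
\end{equation}
In particular, if $\theta\in(0,2)$, then $\rho_1(T_\theta)<1$ and
\begin{equation}\label{radius}
r(Y)\leq\frac{\kappa}{\sqrt{1-\rho_1(T_\theta)}}.
\end{equation}

The second assertion of the next lemma is a form of Kahan's inequality \cite{kahan}. We include the short proof.

\begin{lemma}\label{lem:kahan}
Let $Y\in\C^{m\times m}$ satisfy \eqref{strip}. Then:
\begin{enumerate}
\item $\norm{\Id-\theta Y^{-1}}^2\leq1-\theta(2-\theta)/\norm Y^2$ for all $\theta\in[0,2]$.
\item $\norm Y\leq r(Y)+(\kappa-1)\lceil\log_2m\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $w$, we have $\norm{Yw-\theta w}^2\leq\norm{Yw}^2-\theta(2-\theta)\norm w^2$ and $\norm w\geq\norm{Yw}/\norm Y$, which gives (i).

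To prove (ii), we may assume by Schur's theorem that $Y$ is upper triangular. Its diagonal has norm $r(Y)$. Its strictly upper triangular part coincides with that of $H:=Y+Y^*-(\kappa+1)\Id$, and $\norm H\leq\kappa-1$. It remains to see that the strictly upper triangular part of any matrix $H$ of order $m$ has norm at most $\lceil\log_2m\rceil\norm H$. This is trivial for $m=1$. For $m\geq2$, split the indices into two consecutive groups of size at most $\lceil m/2\rceil$. The upper right block has norm at most $\norm H$. By induction, the contribution of the two diagonal blocks has norm at most $(\lceil\log_2m\rceil-1)\norm H$.
\end{proof}

The two parts of the lemma already bound the error after one step. For large $k$, we do better by applying them to diagonal blocks of smaller size.

\begin{theorem}\label{thm:powers}
Let $T\neq\Id$ be a $\kappa$-iso-averaged map on a space of dimension $m$, let $\theta\in(0,2)$ and put $\rho:=\rho_1(T_\theta)$. Then
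\begin{equation}\label{sbound}
s(T)\leq\frac\kappa{\sqrt{1-\rho}}+(\kappa-1)\lceil\log_2m\rceil.
\end{equation}
Moreover, there is $c>0$, depending only on $\kappa$ and $\theta$, such that
\[
\norm{T_\theta^k-P}\leq\exp\Big(-\frac{ck}{\tau(k,m,\rho)}\Big)\quad\text{for all }k\geq1.
\]
\end{theorem}

\begin{proof}
Inequality \eqref{sbound} follows from \eqref{radius} and Lemma~\ref{lem:kahan}(ii).

Fix an integer $q\geq1$. Take an orthonormal basis in which $Y$ is upper triangular, and split it into at most $q$ consecutive groups of size at most $\lceil m/q\rceil$. Each diagonal block $Y_i$ satisfies \eqref{strip} and $r(Y_i)\leq r(Y)$, so
\[
\norm{Y_i}\leq s_q:=\frac\kappa{\sqrt{1-\rho}}+(\kappa-1)\big\lceil\log_2\lceil m/q\rceil\big\rceil.
\]
The matrix $M:=\Id-\theta Y^{-1}$ is block upper triangular, with diagonal blocks $\Id-\theta Y_i^{-1}$. By Lemma~\ref{lem:kahan}(i), we have $\norm M\leq1$, and these blocks have norm at most $\gamma:=1-\theta(2-\theta)/(2s_q^2)$.

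Let $D_t$ be the diagonal matrix that equals $t^{i-1}\Id$ on the $i$-th group. Then $M(t):=D_t^{-1}MD_t$ is a polynomial in $t$, with $\norm{M(t)}\leq1$ for $|t|=1$ and $\norm{M(0)}\leq\gamma$. Applying the Schwarz--Pick lemma to $t\mapsto\langle M(t)u,v\rangle$, for unit vectors $u$ and $v$, we get
\[
\norm{M(1/2)}\leq\frac{\gamma+1/2}{1+\gamma/2}=1-\frac{1-\gamma}{2+\gamma}\leq1-\frac{\theta(2-\theta)}{6s_q^2}.
\]
Since $M^k=D_{1/2}M(1/2)^kD_{1/2}^{-1}$, it follows that
\begin{equation}\label{blocks}
\norm{T_\theta^k-P}\leq2^{q-1}\exp\Big(-\frac{\theta(2-\theta)k}{6s_q^2}\Big).
\end{equation}

We now choose $q$. Write $\tau:=\tau(k,m,\rho)\geq1$, take $c\in(0,1]$ such that
\[
c\,\big(5+2\ln(1/c)\big)^2\leq\frac{\theta(2-\theta)}{12\kappa^2},
\]
and set $q:=\lceil ck/\tau\rceil$. Then $\lceil m/q\rceil\leq(1+m/k)\tau/c$. Both $\ln(1+m/k)$ and $\ln\tau$ are at most $\sqrt\tau$, so
\[
s_q\leq\kappa\sqrt\tau+\kappa\Big(1+\frac{2\sqrt\tau+\ln(1/c)}{\ln2}\Big)\leq\kappa\sqrt\tau\,\big(5+2\ln(1/c)\big).
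\]
Therefore, the right-hand side of \eqref{blocks} is at most $e^{ck/\tau}e^{-2ck/\tau}$, as claimed.
\end{proof}

\begin{example}[Firm nonexpansiveness is not enough]\label{ex:shift}
Let $N\in\R^{m\times m}$ be the shift $N(y_0,\ldots,y_{m-1}):=(y_1,\ldots,y_{m-1},0)$. The map $T=(\Id+N)/2$ is firmly nonexpansive, with $\Fix T=\{0\}$ and $\rho_1(T)=1/2$. For $k<m$, the first $m-k$ entries of $T^k(1,\ldots,1)$ are equal to $1$. Hence $\norm{T^k}^2\geq1-k/m$, and halving the error takes at least $3m/4$ iterations.
\end{example}

\section{Graph-based algorithms and the Friedrichs angle}\label{sec:graph}

We use the setting of \cite{BCN,AL}. Let $G$ be a connected graph with nodes $\{1,\ldots,n\}$, $n\geq2$, whose edges $(l,i)\in\mathcal E$ satisfy $l<i$, and let $G'$ be a connected spanning subgraph. We need the following notation:
\begin{itemize}
\item The degrees of node $i$ in $G$ and $G'$ are $d_i$ and $d_i'$. The Laplacian matrices of the underlying undirected graphs are $L$ and $L'$, and $Z\in\R^{n\times(n-1)}$ satisfies $ZZ^T=L'$.
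\item The lower triangular matrix $B\in\R^{n\times n}$ has entries $B_{ii}=d_i$, $B_{il}=-2$ for $(l,i)\in\mathcal E$, and zero otherwise. Thus $B+B^T=2L$.
\item With $\one:=(1,\ldots,1)$, we put $b:=B\one$. Then $B^T\one=-b$ and $\one^Tb=0$, while $b_1=d_1$ and $b_n=-d_n$ are nonzero.
\item $\cU:=U_1\times\cdots\times U_n$, and $\Delta:=\{(a,\ldots,a)\mid a\in\E\}$.
\end{itemize}
Matrices act on products of $\E$ blockwise. In particular, $Z:\E^{n-1}\to\E^n$ is injective, with $\ran Z=\Delta^\perp$ and $\ker Z^T=\Delta$. From now on, $X\lesssim Y$ means that $X\leq cY$ for some constant $c>0$ depending only on $G$ and $G'$.

Given $w\in\E^n$, the recursion
\[
x_i:=P_{U_i}\Big(\frac{w_i}{d_i}+\frac2{d_i}\sum_{(l,i)\in\mathcal E}x_l\Big),\quad i=1,\ldots,n,
\]
produces the unique $x\in\cU$ such that $w-Bx\in\cU^\perp$. We write $x=\cR w$. The recursion shows that $\norm\cR\lesssim1$. Also, $\cR$ vanishes on $\cU^\perp$, and $\cR Bx=x$ for all $x\in\cU$. The graph-based algorithm iterates the relaxation $\cT_\theta$ of the map $\cT:\E^{n-1}\to\E^{n-1}$ given by
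\[
\cT:=\Id-\cC,\quad\text{with }\cC:=Z^T\cR Z.
\]
We keep the notation $P:=P_{\Fix\cT}$ and define
\[
\kappa:=\max\Big\{\frac{\xi^TL\xi}{\xi^TL'\xi}\ \Big|\ \xi\in\R^n\text{ nonconstant}\Big\}.
\]
Since $L-L'$ is the Laplacian of the edges missing from $G'$, we have $\kappa\geq1$, with equality if and only if $G=G'$. The next observation rests on the same identity as the proof of \cite[Theorem~3.2]{AL}.

\begin{proposition}\label{prop:kappa}
The map $\cT$ is $\kappa$-iso-averaged for all subspaces $U_1,\ldots,U_n$.
\end{proposition}

\begin{proof}
Let $v\in\E^{n-1}$ and $x:=\cR Zv$. Then $\norm{\cC v}^2=\langle L'x,x\rangle$ and $\langle\cC v,v\rangle=\langle x,Zv\rangle=\langle x,Bx\rangle=\langle Lx,x\rangle$. The result follows from $L'\preceq L\preceq\kappa L'$.
\end{proof}

The characteristic values of $\cC$ can be read from a matrix pencil. For $z\in\C$, let $K(z):=B-zL'$, and let $\cK(z)$ be the map $x\mapsto P_\cU K(z)x$ on the complexification of $\cU$.

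\begin{lemma}\label{lem:pencil}
Suppose that $\cU\neq\{0\}$, and let $z\neq0$.
\begin{enumerate}
\item The algebraic multiplicity of $1/z$ as an eigenvalue of $\cC$ is the order of vanishing of $\det\cK$ at $z$. Its geometric multiplicity is at most $\dim\ker\cK(z)$.
\item There is $\varepsilon_1>0$, depending only on the graphs, with the following property. If $x\neq0$ and $\norm{\cK(z)x}\leq\varepsilon\norm x$ with $\varepsilon\leq\varepsilon_1$, then $v:=zZ^Tx$ is nonzero and $\norm{\cC v-v/z}\lesssim\varepsilon\norm v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inverse of $\cK(0)$ is the restriction of $\cR$ to $\cU$, and
\begin{equation}\label{RK}
\cR\cK(z)x=x-z\cR ZZ^Tx.
\end{equation}
By Sylvester's determinant identity, $\det\cK(z)=\det\cK(0)\det(\Id-z\cC)$. If $\cC v=v/z$, then $x:=\cR Zv$ satisfies $v=zZ^Tx$, so $\cK(z)x=0$ by \eqref{RK}. As $x$ determines $v$, this proves (i).

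In (ii), equation \eqref{RK} reads $\cR Zv=x-\cR\cK(z)x$. Taking $\varepsilon_1$ so small that $\varepsilon_1\norm\cR\leq1/2$ for all subspaces, we get $\norm x\lesssim\norm v$. Applying $Z^T$ to the same equation gives $\cC v-v/z=-Z^T\cR\cK(z)x$, and the estimate follows.
\end{proof}

As in \cite{graphnumerical}, we measure the geometry of \eqref{problem} by the Friedrichs angle $\varphi\in(0,\pi/2]$ between $\cU$ and $\Delta$, which carries the same information as the Friedrichs number of \cite{BGM}. Recall that, if two subspaces $M_1$ and $M_2$ have Friedrichs angle $\varphi$, then
\begin{equation}\label{angle}
\sin\varphi\cdot\dist(x,M_1\cap M_2)\leq\dist(x,M_2)\quad\text{for all }x\in M_1.
\end{equation}
When $\varphi<\pi/2$, equality holds for some unit vector $x\in M_1$ orthogonal to $M_1\cap M_2$. Furthermore, $M_1^\perp$ and $M_2^\perp$ form the same angle (see \cite[Chapter~9]{deutsch} and \cite[Fact~2.3]{cosineDR}).

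\begin{proposition}\label{prop:angle}
If $\cT\neq\Id$, then $1\lesssim s(\cT)\sin\varphi\lesssim1$.
\end{proposition}

\begin{proof}
Let $v\in\E^{n-1}$, $x:=\cR Zv$ and $\varepsilon:=\norm{\cC v}=\norm{Z^Tx}$. Then $\dist(x,\Delta)\lesssim\varepsilon$, so \eqref{angle} gives $x'\in\cU\cap\Delta$ with $\norm{x-x'}\lesssim\varepsilon/\sin\varphi$. The vector $u:=Zv-Bx$ lies in $\cU^\perp$ and satisfies $\sum_iu_i=\sum_ib_ix_i$. Since $\one^Tb=0$, we deduce that $\dist(u,\Delta^\perp)\lesssim\dist(x,\Delta)\lesssim\varepsilon$. Using \eqref{angle} again, we find $u'\in\cU^\perp\cap\Delta^\perp$ with $\norm{u-u'}\lesssim\varepsilon/\sin\varphi$. Now $Bx'+u'\in\Delta^\perp$, so it equals $Zv'$ for some $v'$. As $\cR Zv'=x'\in\Delta$, we have $v'\in\Fix\cT$, and
\[
\norm{v-v'}\lesssim\norm{B(x-x')+u-u'}\lesssim\varepsilon/\sin\varphi.
\]
This proves the second inequality.

For the first one, we may assume that $\sin\varphi\leq1/2$, because $s(\cT)\geq1$. Take a unit vector $u\in\cU^\perp$, orthogonal to $\cU^\perp\cap\Delta^\perp$, with $\norm{P_\Delta u}=\sin\varphi$. Define $v$ by $Zv=u-P_\Delta u$. Then $\norm{\cC v}=\norm{Z^T\cR P_\Delta u}\lesssim\sin\varphi$. If $v'\in\Fix\cT$, then $x':=\cR Zv'=(a,\ldots,a)$ for some $a\in\bigcap_iU_i$. Hence $Bx'=(b_1a,\ldots,b_na)\in\cU\cap\Delta^\perp$ and $Zv'-Bx'\in\cU^\perp\cap\Delta^\perp$. Both vectors are orthogonal to $u$, so $\langle Z(v-v'),u\rangle=\cos^2\varphi\geq3/4$. Thus $1\lesssim\dist(v,\Fix\cT)\lesssim s(\cT)\sin\varphi$.
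\end{proof}

We can now collect the estimates that hold for every pair of graphs.

\begin{theorem}\label{thm:upper}
Let $\theta\in(0,2)$. There are $c_1,c_2,c_3,c_4>0$, depending only on $G$, $G'$ and $\theta$, such that the following assertions hold for all subspaces with $\cT\neq\Id$, where $\rho:=\rho_1(\cT_\theta)$.
\begin{enumerate}
\item $\norm{\cT_\theta^k-P}\leq\exp\big(-c_1k/\tau(k,p,\rho)\big)$ for all $k\geq1$.
\item $1-\rho\geq c_2\sin^2\varphi$.
\item If $G=G'$, or if $\sin\varphi\leq c_3/\ln(1+p)$, then $1-\rho\leq c_4\sin^2\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (i) follows from Proposition~\ref{prop:kappa} and Theorem~\ref{thm:powers} with $m=(n-1)p$, since $\ln(1+m/k)\leq(n-1)\ln(1+p/k)$. By \eqref{modulus}, we have $1-\rho^2\geq\theta(2-\theta)/s(\cT)^2$, so Proposition~\ref{prop:angle} gives (ii). Finally, that proposition and \eqref{sbound} yield
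\[
\frac1{\sin\varphi}\lesssim\frac1{\sqrt{1-\rho}}+(\kappa-1)\ln(1+p).
\]
The last term vanishes if $G=G'$, and it can be absorbed by the left-hand side if $\sin\varphi\leq c_3/\ln(1+p)$ with $c_3$ small enough. This proves (iii).
\end{proof}

\section{Lower bounds when the graphs differ}\label{sec:lower}

In this section, we assume that $G\neq G'$, which forces $n\geq3$. Fix a node $h$ with $d_h>d_h'$ and a node $j$ adjacent to $h$ in $G'$. Given symmetric positive semidefinite matrices $A_1,A_2\in\R^{m\times m}$, we consider the following subspaces of $\R^m\times\R^m\times\R^m$:
\begin{equation}\label{subspaces}
\begin{gathered}
U_h:=\{(y,A_1^{1/2}y,A_2^{1/2}y)\mid y\in\R^m\},\qquad U_j:=\R^m\times\{0\}\times\R^m,\\
U_i:=\R^m\times\{0\}\times\{0\}\quad\text{for }i\notin\{h,j\}.
\end{gathered}
\end{equation}
All of them except $U_h$ are coordinate subspaces, so we can eliminate every node but $h$ from the pencil.

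Let $I_0:=\{1,\ldots,n\}\setminus\{h\}$, $I_1:=\varnothing$ and $I_2:=\{j\}$, and write $K(z)_I$ for the principal submatrix of $K(z)$ indexed by $I$. We say that $z$ is \emph{regular} if $K(z)_{I_0}$ and $K(z)_{I_2}$ are invertible. Every $z$ of large modulus is regular, because the proper principal submatrices of $L'$ are positive definite. For regular $z$ and $r\in\{0,1,2\}$, let $\xi^r\in\C^n$ be the unique vector such that
\[
\xi^r_h=1,\qquad\xi^r_i=0\ \text{ for }i\notin I_r\cup\{h\},\qquad(K(z)\xi^r)_i=0\ \text{ for }i\in I_r.
\]
Then $f_r(z):=(K(z)\xi^r)_h$ is a real rational function of $z$. We set
\[
F(z):=f_0(z)\Id+f_1(z)A_1+f_2(z)A_2.
\]

\begin{lemma}\label{lem:elim}
For the subspaces \eqref{subspaces} and every regular $z$, the following hold:
\begin{enumerate}
\item $\det\cK(z)=\det(\Id+A_1+A_2)^{-1}\big(\det K(z)_{I_0}\cdot K(z)_{jj}\big)^m\det F(z)$.
\item $\dim\ker\cK(z)=\dim\ker F(z)$.
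\item For each $y\in\C^m$, there is $x$ in the complexification of $\cU$ such that $\norm x\geq\norm y$ and $\norm{\cK(z)x}\leq\norm{F(z)y}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Jy:=(y,A_1^{1/2}y,A_2^{1/2}y)$, so that $U_h=\ran J$ and $J^TJ=\Id+A_1+A_2$. The diagonal block of $\cK(z)$ corresponding to $\prod_{i\neq h}U_i$ is the direct sum of $m$ copies of $K(z)_{I_0}$ and $m$ copies of $K(z)_{jj}$, so it is invertible. Hence, for each $y$ there is exactly one $x$ with $x_h=Jy$ and $(\cK(z)x)_i=0$ for all $i\neq h$. By the definition of $\xi^r$, it is
\[
x_i=\big(\xi_i^0y,\ \xi_i^1A_1^{1/2}y,\ \xi_i^2A_2^{1/2}y\big),\quad i=1,\ldots,n.
\]
For this vector, $J^T(K(z)x)_h=F(z)y$, and therefore $(\cK(z)x)_h=J(J^TJ)^{-1}F(z)y$. In other words, the Schur complement of the above block is $(J^TJ)^{-1}F(z)$ in the coordinates given by $J$. This proves (i) and (ii), while (iii) follows from $J^TJ\succeq\Id$.
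\end{proof}

We next describe the functions $f_r$ near infinity. Since $K(z)\one=b$, the restriction of $\xi^0-\one$ to $I_0$ is $-K(z)_{I_0}^{-1}b_{I_0}=z^{-1}(L'_{I_0})^{-1}b_{I_0}+O(z^{-2})$. Moreover, $f_0(z)=\one^TK(z)\xi^0=-b^T(\xi^0-\one)$. Thus,
\[
f_0(z)=-\frac\gamma z+O(z^{-2}),\quad\text{with }\gamma:=b_{I_0}^T(L'_{I_0})^{-1}b_{I_0}>0,
\]
where positivity holds because $b$ has at least two nonzero entries. The entries $K(z)_{hj}$ and $K(z)_{jh}$ are $z$ and $z-2$, in some order, so
\[
f_1(z)=d_h-zd_h'\quad\text{and}\quad f_2(z)=f_1(z)-\frac{z(z-2)}{d_j-zd_j'}.
\]
Consequently, $f_2(z)/f_1(z)=\alpha-\beta/z+O(z^{-2})$, where
\begin{equation}\label{alphabeta}
\alpha:=1-\frac1{d_h'd_j'}>0\quad\text{and}\quad\beta:=\frac1{d_h'd_j'}\Big(\frac{d_h}{d_h'}+\frac{d_j}{d_j'}-2\Big)>0.
\end{equation}
Here $\alpha>0$ because $G'$ is connected and $n\geq3$, and $\beta>0$ because $d_h>d_h'$. The second inequality is what distinguishes the case $G\neq G'$. It allows us to use
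\[
\omega(z):=\frac1\beta\Big(\alpha-\frac{f_2(z)}{f_1(z)}\Big)=\frac1z+O(z^{-2})
\]
as a local coordinate at infinity.

Choose $R_0>0$ such that, on the set $\{|z|>R_0\}$, all points are regular, $f_1$ does not vanish, $\omega$ is injective and $1/2\leq|z\,\omega(z)|\leq2$. The image of this set contains a punctured disc $\{0<|w|<w_0\}$, on which $\omega$ has a holomorphic inverse $\zeta$ satisfying
\begin{equation}\label{zeta}
\frac1{2|w|}\leq|\zeta(w)|\leq\frac2{|w|}.
\end{equation}
On this disc, the function $g:=(f_0/f_1)\circ\zeta$ has an expansion $g(w)=\sum_{l\geq2}g_lw^l$ with real coefficients and $g_2=\gamma/d_h'>0$, and
\begin{equation}\label{Phi}
F(\zeta(w))=f_1(\zeta(w))\,\Phi(w),\quad\text{where }\Phi(w):=g(w)\Id+A_1+(\alpha-\beta w)A_2.
\end{equation}

The following theorem shows that every small matrix whose inverse has an almost constant Hermitian part, with the appropriate constant, is reproduced by some subspaces. The point is that the tolerance $\eta$ does not depend on the size of the matrix.

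\begin{theorem}\label{thm:real}
Suppose that $G\neq G'$. There exist $\mu\in\R$, $\varepsilon_0>0$ and $0<\eta<\min\{w_0,1/(4\kappa)\}$, depending only on the graphs, with the following property. For every $m\geq1$ and every invertible $W\in\R^{m\times m}$ such that
\begin{equation}\label{admissible}
\norm W\leq\eta\quad\text{and}\quad\norm{\Rea(W^{-1})-\mu\Id}\leq\eta,
\end{equation}
there are subspaces of $\R^{3m}$ for which these assertions hold:
\begin{enumerate}
\item Every characteristic value $z$ of $\cC$ with $|z|\geq2/\eta$ equals $\zeta(w)$ for some $w\in\sigma(W)$.
\item If $w\in\sigma(W)$, then $1/\zeta(w)$ is an eigenvalue of $\cC$. Its algebraic multiplicity is twice that of $w$, and its geometric multiplicity is at most twice that of $w$.
\item If $0<|w|\leq\eta$ and $\norm{W^{-1}y-y/w}\leq\varepsilon\norm y$ for some $y\neq0$ and $\varepsilon\leq\varepsilon_0$, then there is $v\neq0$ with $\norm{\cC v-v/\zeta(w)}\lesssim\varepsilon\norm v$.
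\end{enumerate}
\end{theorem}

\begin{proof}
Define $\mu$ by
\begin{equation}\label{mu}
2g_2\mu-g_3=\frac{\beta g_2}{2\alpha},
\end{equation}
and let $\eta<\min\{w_0/2,\,2/R_0,\,1/(4\kappa)\}$ be a positive number that will be reduced below. In this proof, $O(\eta)$ denotes a matrix of norm $\lesssim\eta$, uniformly in $m$ and $W$.

We first choose $A_1$ and $A_2$ so that $\Phi$ factorizes. Let $\chi_l$ be the sum of all monomials of degree $l$ in its arguments. For $l\geq2$, the division of $w^l$ by $(w-s)(w-t)$ gives the polynomial identity
\begin{equation}\label{division}
w^l+s\,\chi_{l-2}(s,t)\,t-w\,\chi_{l-1}(s,t)=(w-s)\,\chi_{l-2}(s,w,t)\,(w-t).
\end{equation}
We evaluate a polynomial in $s$ and $t$ at $(W^T,W)$ by replacing each monomial $s^at^{a'}$ with $(W^T)^aW^{a'}$. Under this rule, multiplication by $s$ becomes left multiplication by $W^T$, and multiplication by $t$ becomes right multiplication by $W$. For $|w|\leq\eta$, the series
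\begin{gather*}
D_0:=\sum_{l\geq2}g_l\,W^T\chi_{l-2}(W^T,W)\,W,\qquad D_1:=\sum_{l\geq2}g_l\,\chi_{l-1}(W^T,W),\\
\Psi(w):=\sum_{l\geq2}g_l\,\chi_{l-2}(W^T,w,W)
\end{gather*}
converge absolutely, and $D_0$ and $D_1$ are real and symmetric. Put
\[
A_2:=\frac1\beta D_1\quad\text{and}\quad A_1:=D_0-\alpha A_2.
\]
Then $\Phi(w)=g(w)\Id+D_0-wD_1$. Multiplying \eqref{division} by $g_l$ and summing, we obtain
\begin{equation}\label{factor}
\Phi(w)=(w\Id-W^T)\,\Psi(w)\,(w\Id-W),\quad\text{with }\Psi(w)=g_2\Id+O(\eta).
\end{equation}
In particular, $\Psi(w)$ is invertible for $|w|\leq\eta$ if $\eta$ is small.

Let us check that $A_1$ and $A_2$ are positive definite. Write $X:=W^{-1}$ and $H:=\Rea X=\mu\Id+O(\eta)$. Clearly, $X^TD_0X=g_2\Id+O(\eta)$. To handle $D_1$, observe that $X^T\chi_1(W^T,W)X=2H$ and that, for $l\geq3$,
\[
X^T\chi_{l-1}(W^T,W)X=X^TW^{l-2}+(W^T)^{l-2}X+\chi_{l-3}(W^T,W).
\]
We have no bound on $\norm X$, but $X^T=2H-X$ gives $X^TW=2HW-\Id=-\Id+O(\eta)$. Hence, the last display equals $-\Id+O(\eta)$ for $l=3$, and its norm is $\lesssim l\eta^{l-3}$ for $l\geq4$. It follows that $X^TD_1X=(2g_2\mu-g_3)\Id+O(\eta)$. By \eqref{mu},
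\[
X^TA_2X=\frac{g_2}{2\alpha}\Id+O(\eta)\quad\text{and}\quad X^TA_1X=\frac{g_2}2\Id+O(\eta).
\]
Both matrices are positive definite for small $\eta$. We fix such an $\eta$ and take the subspaces \eqref{subspaces}.

If $|z|\geq2/\eta$, then $|z|>R_0$ and $|\omega(z)|\leq\eta$, so $z=\zeta(w)$ with $|w|\leq\eta$. By Lemma~\ref{lem:elim}(i), \eqref{Phi} and \eqref{factor}, the function $\det\cK(\zeta(w))$ equals $\det(w\Id-W)^2$ times a holomorphic function that does not vanish for $0<|w|\leq\eta$. In addition, $\dim\ker\Phi(w)\leq2\dim\ker(w\Id-W)$. Assertions (i) and (ii) now follow from Lemmas~\ref{lem:pencil}(i) and~\ref{lem:elim}(ii).

In (iii), we have $(w\Id-W)y=wW(W^{-1}y-y/w)$, so $\norm{\Phi(w)y}\lesssim|w|\varepsilon\norm y$ by \eqref{factor}. Since $|f_1(\zeta(w))|\lesssim1/|w|$, we get $\norm{F(\zeta(w))y}\lesssim\varepsilon\norm y$. The conclusion follows from Lemmas~\ref{lem:elim}(iii) and~\ref{lem:pencil}(ii), if $\varepsilon_0$ is small enough.
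\end{proof}

We will apply the theorem to the inverse of a matrix whose eigenvalues are fixed but whose norm grows like $\ln m$. Let $N$ be the shift of Example~\ref{ex:shift}, and let $\ell(u):=-\ln(1-u)=\sum_{r\geq1}u^r/r$. For $\mu\in\R$, $\delta>0$ and $\Lambda>\delta\ln2$, define
\[
X_m(\mu,\delta,\Lambda):=\begin{bmatrix}\mu\Id&-\Gamma\\ \Gamma&\mu\Id\end{bmatrix}\in\R^{2m\times2m},\quad\text{where }\Gamma:=\Lambda\Id+\delta\,\ell(N).
\]

\begin{lemma}\label{lem:toeplitz}
The matrix $X:=X_m(\mu,\delta,\Lambda)$ has the following properties:
\begin{enumerate}
\item $\norm{\Rea X-\mu\Id}\leq\delta\pi/2$ and $\norm{X^{-1}}\leq1/(\Lambda-\delta\ln2)$.
\item Its eigenvalues are $\mu\pm i\Lambda$, each with algebraic multiplicity $m$ and geometric multiplicity $1$.
\item For every $t\in(0,1)$, there is $y\neq0$ such that
\[
\norm{Xy-\big(\mu+i\Lambda+i\delta\ln(1/t)\big)y}\leq\frac{\delta\sqrt m}t\,e^{-tm}\norm y.
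\]
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors of the form $(y,\mp iy)$ show that $X$ is unitarily similar to the direct sum of the matrices $\mu\Id\pm i\Gamma$. For $y\in\C^m$,
\[
\langle\ell(N)y,y\rangle=\frac1{2\pi}\int_0^{2\pi}\ell(e^{i\phi})\,\Big|\sum_{l=0}^{m-1}y_le^{-il\phi}\Big|^2d\phi.
\]
The values $\ell(e^{i\phi})$ have real part at least $-\ln2$ and imaginary part in $[-\pi/2,\pi/2]$. Hence, for a unit vector $y$, the number $\langle(\mu\Id\pm i\Gamma)y,y\rangle$ has real part within $\delta\pi/2$ of $\mu$, and imaginary part of modulus at least $\Lambda-\delta\ln2$. This proves (i). Assertion (ii) holds because $\ell(N)$ is nilpotent of rank $m-1$.

For (iii), let $u:=1-t$ and $y':=(1,u,\ldots,u^{m-1})$. The entry of index $l$ of $\ell(u)y'-\ell(N)y'$ is $u^l\sum_{r\geq m-l}u^r/r\leq u^m/t\leq e^{-tm}/t$. Since $\ell(u)=\ln(1/t)$ and $\norm{y'}\geq1$, the vector $y:=(y',-iy')$ is as required.
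\end{proof}

We are ready for the main construction. The subspaces depend neither on the number of iterations nor on the relaxation parameters.

\begin{theorem}\label{thm:lower}
Suppose that $G\neq G'$. There exist $R\geq2$ and $c>0$, depending only on the graphs, such that every Euclidean space of dimension $p\geq6$ contains subspaces $U_1,\ldots,U_n$ with the following properties:
\begin{enumerate}
\item $\rho_1(\cT_\theta)^2\leq1-\theta(2-\theta)/R^2$ for all $\theta\in(0,2)$.
\item For all $k\geq1$ and all $\theta_1,\ldots,\theta_k\in[0,2]$,
\[
\norm{\cT_{\theta_k}\cdots\cT_{\theta_1}-P}\geq\exp\Big(-\frac{ck}{1+\ln^2(1+p/k)}\Big).
\]
\item $\sin\varphi\leq c/\ln p$.
\item $\cT$ has a Jordan block of size at least $\lfloor p/6\rfloor$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\mu$ and $\eta$ from Theorem~\ref{thm:real}, and put $\delta:=\eta/2$ and $\Lambda_0:=1/\eta+\eta$. By Lemma~\ref{lem:toeplitz}(i), the matrix $X_m(\mu,\delta,\Lambda)^{-1}$ satisfies \eqref{admissible} for all $m\geq1$ and $\Lambda\geq\Lambda_0$. For these values of $\Lambda$, define
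\[
z_\Lambda:=\zeta\Big(\frac1{\mu+i\Lambda}\Big).
\]
By Theorem~\ref{thm:real}(ii) with $W=X_1(\mu,\delta,\Lambda)^{-1}$, each $z_\Lambda$ is a characteristic value for some subspaces. Thus $1\leq\Rea z_\Lambda\leq\kappa$, and \eqref{modulus} applies to it. By \eqref{zeta}, we also have $2\kappa\leq\Lambda/2\leq|z_\Lambda|\leq2|\mu+i\Lambda|$. Since $\ln(1-u)\geq-2u$ for $u\in[0,1/2]$, we obtain
\begin{equation}\label{lambda}
\exp(-\kappa^2/|z_\Lambda|^2)\leq|1-\theta/z_\Lambda|\leq1\quad\text{for all }\theta\in[0,2].
\end{equation}

Let $m:=\lfloor p/6\rfloor$. Take the subspaces of $\R^{6m}$ that Theorem~\ref{thm:real} provides for $W:=X_m(\mu,\delta,\Lambda_0)^{-1}$, and embed $\R^{6m}$ isometrically in $\E$. The embedding only adds to $\cT$ an orthogonal summand equal to the identity. By Theorem~\ref{thm:real}(i), all characteristic values have modulus at most $R:=2|\mu+i\Lambda_0|\geq2/\eta$, so (i) follows from \eqref{modulus}. By Theorem~\ref{thm:real}(ii) and Lemma~\ref{lem:toeplitz}(ii), the eigenvalue $1/z_{\Lambda_0}$ of $\cC$ has algebraic multiplicity $2m$ and geometric multiplicity at most $2$. This proves (iv).

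To prove (ii), write $\Pi:=\cT_{\theta_k}\cdots\cT_{\theta_1}$, and let $m_0$ be a large constant depending only on the graphs. Testing $\Pi-P$ on an eigenvector for $1/z_{\Lambda_0}$ and using \eqref{lambda}, we get $\norm{\Pi-P}\geq e^{-k/4}$. This is enough if $k\geq m$ or $m<m_0$, because $p/k\lesssim1$ in both cases. Assume then that $k<m$ and $m\geq m_0$, and set
\[
t:=\sqrt{k/m},\qquad\Lambda:=\Lambda_0+\delta\ln(1/t),\qquad z:=z_\Lambda.
\]
Observe that $1+\ln(m/k)\lesssim|z|\lesssim1+\ln(m/k)$. The relative residual in Lemma~\ref{lem:toeplitz}(iii) is at most $\delta me^{-\sqrt{km}}$, which is smaller than $\varepsilon_0$ if $m_0$ is large. By Theorem~\ref{thm:real}(iii), there is a unit vector $v$ such that
\[
\varepsilon:=\norm{\cC v-v/z}\lesssim me^{-\sqrt{km}}.
\]
Let $\lambda_l:=1-\theta_l/z$. Then $\norm{\cT_{\theta_l}v-\lambda_lv}\leq2\varepsilon$ and $|\lambda_l|\leq1$, while $\norm{\cT_{\theta_l}}\leq1$ by Lemma~\ref{lem:kahan}(i). By induction, $\norm{\Pi v-\lambda_1\cdots\lambda_kv}\leq2k\varepsilon$. Moreover, $P\cC=0$ implies that $\norm{Pv}\leq|z|\varepsilon$. Together with \eqref{lambda}, this gives
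\[
\norm{\Pi-P}\geq e^{-a}-(2k+|z|)\varepsilon,\quad\text{where }a:=\frac{\kappa^2k}{|z|^2}.
\]
Now $1/m\lesssim a\leq k/4$, so $e^{-a}-e^{-2a}\gtrsim e^{-k/4}/m$. Since $k\leq\sqrt{km}$, it follows that
\[
\frac{(2k+|z|)\varepsilon}{e^{-a}-e^{-2a}}\lesssim m^3e^{k/4-\sqrt{km}}\leq m^3e^{-3\sqrt m/4}.
\]
The left-hand side is thus at most $1$ if $m_0$ is large, and then $\norm{\Pi-P}\geq e^{-2a}$. As $p\leq12m$, we have $1+\ln^2(1+p/k)\lesssim|z|^2$, which proves (ii).

Finally, Lemma~\ref{lem:kahan}(i) and assertion (ii), with $k=\theta_1=1$, give
\[
1-\frac1{s(\cT)^2}\geq\norm{\cT-P}^2\geq1-\frac{2c}{\ln^2p}.
\]
Hence $s(\cT)\gtrsim\ln p$, and (iii) follows from Proposition~\ref{prop:angle} after enlarging $c$.
\end{proof}

Combining both bounds, we obtain the substitute for \eqref{exact} announced in the introduction. For fixed $G$, $G'$ and $\theta$, let
\[
\mathrm{Err}(k,p,\rho):=\sup\big\{\norm{\cT_\theta^k-P}\ \big|\ U_1,\ldots,U_n\subseteq\R^p\text{ with }\rho_1(\cT_\theta)\leq\rho\big\}.
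\]
If $G=G'$, then $\mathrm{Err}(k,p,\rho)\leq\rho^k$ in every dimension, by \cite{AL}.

\begin{corollary}\label{cor:main}
Suppose that $G\neq G'$, and let $\theta\in(0,2)$. There exist $\rho_0\in(0,1)$ and $c',c''>0$, depending only on $G$, $G'$ and $\theta$, such that
\[
\exp\Big(-\frac{c'k}{\tau(k,p,\rho)}\Big)\leq\mathrm{Err}(k,p,\rho)\leq\exp\Big(-\frac{c''k}{\tau(k,p,\rho)}\Big)
\]
for all $k\geq1$, $p\geq6$ and $\rho\in[\rho_0,1)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(i), because $\tau$ is increasing in $\rho$ and the error vanishes when $\cT=\Id$. For the lower bound, we keep the notation of the previous proof and set $\rho_0:=(1-\theta(2-\theta)/R^2)^{1/2}\geq1/2$. Let $\rho\in[\rho_0,1)$. Theorem~\ref{thm:lower} gives
\[
\mathrm{Err}(k,p,\rho)\geq\exp\Big(-\frac{ck}{1+\ln^2(1+p/k)}\Big).
\]
The function $\Lambda\mapsto|1-\theta/z_\Lambda|$ is continuous, is at most $\rho_0$ at $\Lambda_0$, and tends to $1$ at infinity. Hence, it takes the value $\rho$ at some $\Lambda\geq\Lambda_0$. Consider the subspaces of $\R^6\subseteq\R^p$ that Theorem~\ref{thm:real} provides for $W=X_1(\mu,\delta,\Lambda)^{-1}$. Their characteristic values are $z_\Lambda$, its conjugate, and numbers of modulus less than $2/\eta\leq R$. Therefore $\rho_1(\cT_\theta)=\rho$, and
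\[
\mathrm{Err}(k,p,\rho)\geq\rho^k\geq e^{-2k(1-\rho)}.
\]
The claim follows, since $\tau(k,p,\rho)\leq2\max\{(1-\rho)^{-1},\,1+\ln^2(1+p/k)\}$.
\end{proof}

\begin{remark}\label{rem:angle}
Suppose that $G\neq G'$, and fix $\theta\in(0,2)$ and $\rho\in[\rho_0,1)$.
\begin{enumerate}
\item By Corollary~\ref{cor:main}, the number of iterations needed to halve the error on all problems with rate at most $\rho$ is of order $\ln^2p$ as $p\to\infty$. The effect is not confined to the first halving: the average contraction factor $\mathrm{Err}(k,p,\rho)^{1/k}$ equals $1-\Theta(1/\ln^2p)$ for all $k\leq\sqrt p$.
\item In any fixed dimension, $1-\rho_1(\cT_\theta)$ is comparable to $\sin^2\varphi$ for small angles, by Theorem~\ref{thm:upper}. In contrast, the subspaces of Theorem~\ref{thm:lower} have $\varphi\to0$ and $\rho_1(\cT_\theta)\leq\rho_0$. Thus, no lower bound on the rate that tends to $1$ as $\varphi\to0$ is valid in all dimensions. For $G\neq G'$, this answers the third question in \cite[Section~6]{graphnumerical} in the negative, even up to constant factors in $1-\rho_1(\cT_\theta)$. It also shows that the threshold in Theorem~\ref{thm:upper}(iii) has the correct order.
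\item These are worst-case statements. We have not optimized the constants, and we make no claim about the size of the effect for random subspaces or in moderate dimension.
\end{enumerate}
\end{remark}

The construction also shows that, in dimension at least $12$, the characterization in \cite[Theorem~3.2]{AL} remains true when iso-averagedness is replaced by much weaker properties.

\begin{corollary}\label{cor:diag}
Let $p\geq12$. For any pair $(G,G')$, the following are equivalent:
\begin{enumerate}
\item $G=G'$.
\item $\cT$ is normal for all subspaces $U_1,\ldots,U_n\subseteq\E$.
\item $\cT$ is diagonalizable over $\C$ for all subspaces $U_1,\ldots,U_n\subseteq\E$.
\end{enumerate}
\end{corollary}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is \cite[Proposition~2.5 and Theorem~3.2]{AL}, and (ii)$\Rightarrow$(iii) is the spectral theorem. If $G\neq G'$, then Theorem~\ref{thm:lower}(iv) gives a Jordan block of size at least $2$.
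\end{proof}

We finish with the case of Ryu's algorithm, for which the factorization can be written in closed form and the rate can be computed exactly.

\begin{example}[Constant rate and vanishing angle for Ryu's algorithm]
Let $n=3$, let $G$ be the complete graph, and let $G'$ have the edges $(1,3)$ and $(2,3)$. Then
\[
K(z)=\begin{bmatrix}2-z&0&z\\-2&2-z&z\\z-2&z-2&2-2z\end{bmatrix}.
\]
Take $h=1$ and $j=3$. Every $z\notin\{1,2\}$ is regular, and
\[
f_0(z)=\frac4{2-z},\qquad f_1(z)=2-z,\qquad f_2(z)=\frac{(2-z)^2}{2-2z}.
\]
For $m\geq2$, let $X:=X_m\big(\frac14,\frac1{4\pi},7\big)$, $Q:=X^{-1}$ and $H:=\Rea X$. By Lemma~\ref{lem:toeplitz}(i), we have $\frac18\Id\preceq H\preceq\frac38\Id$ and $\norm Q\leq\frac16$. Put $S:=Q+Q^T=2Q^THQ$ and
\begin{align*}
A_1&:=4(Q^TQ-S-Q^TS-SQ)=4Q^T(\Id-2H-2Q^TH-2HQ)Q,\\
A_2&:=8(\Id+Q^T)S(\Id+Q)=16Q^T(\Id+Q^T)H(\Id+Q)Q.
\end{align*}
The last expressions show that $A_1$ is positive semidefinite and $A_2$ is positive definite, so \eqref{subspaces} defines three subspaces of $\R^{6m}$. With $u:=1/(z-2)$, expanding the product below shows that
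\[
F(z)=\frac{4(2-z)}{1+u}\,(u\Id-Q^T)\big((1+u)\Id+S\big)(u\Id-Q).
\]
By Lemmas~\ref{lem:pencil} and~\ref{lem:elim}, the characteristic values outside $\{1,2\}$ are $\frac94\pm7i$ and the numbers $2-1/(1+\lambda)\in(1,2)$, for $\lambda\in\sigma(S)$. Hence, for every $m$,
\[
\rho_1(\cT)=\Big|1-\frac1{9/4+7i}\Big|=\sqrt{\frac{809}{865}}<0.97.
\]

On the other hand, Lemma~\ref{lem:toeplitz}(iii) with $t=m^{-1/2}$ gives $\norm X\gtrsim\ln m$. Take a unit vector $y\in\R^{2m}$ with $\norm{Qy}=1/\norm X$. The point $(y,0,0)$ lies in $U_2\cap U_3$, and its squared distance to $U_1$ is at most $\langle(A_1+A_2)y,y\rangle\lesssim\norm{Qy}^2$. Since $U_1\cap U_2=\{0\}$, inequality \eqref{angle} yields $\sin\varphi\lesssim1/\ln m$. Thus, the Friedrichs angle tends to zero while the rate does not change.
\end{example}

\end{document}
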